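# Causal Bandits without separating sets: when can information be shared?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Causal Bandit, a set of variables that separates the intervention from the reward gives an unbiased estimator of an arm's mean that is never worse than the sample mean. We ask in which causal graphs such an improvement exists at all. We consider discrete variables, a binary reward and arbitrary hidden confounding. Given enough data from other arms, the sample mean can be improved at every sample size exactly when the graph contains no *barrier*, a structure that can be found in polynomial time. The criterion is strictly weaker than the existence of a separating set, and strictly stronger than the existence of a Verma constraint between intervention and reward. When it holds, we construct an exactly unbiased improvement. For a single context variable we also obtain an algorithm that beats the Lai–Robbins regret constant on every positive instance with a suboptimal arm.

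## 1 Introduction

The Causal Bandit problem (Lattimore et al., 2016) is a bandit problem in which arms are interventions on a causal model and the agent observes other variables besides the reward. Pulling one arm can then give information about another.

De Kroon, Belgrave and Mooij (2020) showed that this information can come at no cost. Suppose a set $S$ separates the intervention from the reward. Their *information sharing estimator* pools rewards across arms within each value of $S$. It needs no known distributions and is unbiased. Its variance is at most that of the sample mean in every model, from the first pull of the arm onwards.

With hidden confounders there is often no separating set, and their algorithms then fall back on a classical bandit algorithm. We ask whether this is necessary. **In which graphs can data from other arms improve on the sample mean without ever making it worse?**

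We make four contributions.

- We answer the question with a graphical criterion (Theorem 3.1).
- When the criterion holds, we construct an unbiased improvement. It can borrow different mechanisms from different arms, and it can reduce the variance by an arbitrarily large factor in graphs with no separating set (Theorem 3.3 and Section 5).
- We prove matching impossibility results for all estimators, biased or not. They also show that separating sets are necessary when there are fewer samples than values per variable (Theorem 3.4).
- We turn the estimator into a bandit algorithm with a strictly improved regret constant (Theorem 4.1).

We take the graph as known and all distributions as unknown.

## 2 Preliminaries

### 2.1 Causal models and graphs

Let $G$ be an acyclic directed mixed graph on a finite set $V$ of observed variables with finite domains. The reward $Y\in V$ takes values in $\{0,1\}$. We write $X$ for the other variables, $v=(x,y)$ for a joint value, and $m\ge2$ for the smallest domain size among the variables in $X$.

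Interventions are encoded by additional *context variables*, which have only outgoing edges into $V$. An *arm* $\xi$ is an assignment to them. A *model* is any structural causal model compatible with this graph. Each variable is a function of its parents, including context parents, and of independent exogenous variables. Two variables may share an exogenous variable only if a bidirected edge joins them.

Let $P_\xi$ be the law of $V$ under arm $\xi$. A model is *positive* if every $P_\xi(v)>0$. Every model is a limit of positive ones: let each mechanism output a uniform value with small probability.

For $W\subseteq V$, the *districts* of $W$ are the components of $G[W]$ under bidirected edges. If $Y\in W$, then $\mathrm{an}_W(Y)$ consists of $Y$ and its ancestors in $G[W]$.

Let $Q_\xi[W](v)$ be the probability, under arm $\xi$, that every $u\in W$ outputs $v_u$ when its parents are set according to $v$. It depends only on the values of $W$ and its parents. Also $Q_\xi[W]\ge Q_\xi[V]=P_\xi$. We use two facts from Tian and Pearl (2002).

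- **(Q1)** If $W'\subseteq W$ and $W'$ has no parent in $W\setminus W'$, then summing $Q_\xi[W]$ over the values of $W\setminus W'$ gives $Q_\xi[W']$.
- **(Q2)** We have $Q_\xi[W]=\prod_DQ_\xi[D]$, where $D$ ranges over the districts of $W$. In a positive model, $Q_\xi[D]=\prod_{u\in D}Q_\xi[W_{\le u}]/Q_\xi[W_{<u}]$, where $W_{\le u}$ and $W_{<u}$ are initial segments of a topological order of $W$.

### 2.2 The estimation problem

Fix a *target arm* $\zeta$ with mean reward $\theta$, and a nonempty finite set of *side arms*. We observe $n\ge1$ samples from $P_\zeta$ and $n_\xi\ge1$ from each side arm, all independent. The total number of samples is $N$.

Let $\bar Y$ be the mean of the $n$ target rewards. An estimator *dominates* $\bar Y$ if its mean squared error is at most $\theta(1-\theta)/n$ in every model and smaller in some. If none does, $\bar Y$ is *admissible*. Mean squared errors are continuous in the laws, so restricting to positive models changes neither notion. Any auxiliary randomness in an estimator can be averaged out.

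For a side arm $\xi$, let $\Gamma_\xi\subseteq V$ be the set of children of the context variables on which $\xi$ and $\zeta$ differ. These are the variables whose mechanisms may differ between the two arms. Thus

$$Q_\xi[D]=Q_\zeta[D]\qquad\text{whenever }D\cap\Gamma_\xi=\emptyset. \tag{1}$$

A set $S\subseteq V\setminus\{Y\}$ is a *separating set* for $\xi$ if the differing context variables are d-separated from $Y$ given $S$ and the other context variables. This is the property used by both the full and the partial estimator of de Kroon et al.

By their Theorem 3.1, applied to the arms $\zeta$ and $\xi$, a separating set gives an unbiased estimator with variance at most that of $\bar Y$. The inequality is strict when $X$ is constant and $Y$ is a fair coin. So $\bar Y$ is then dominated at all sample sizes.

### 2.3 Related work

Lu et al. (2020), Bilodeau et al. (2022) and Liu et al. (2024) study regret in the presence of a separating set. The latter two also study adaptation to whether a given set separates. Their benchmark without separation is the classical bandit.

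Graphs with hidden variables also imply Verma constraints, which are independences that hold after reweighting (Robins, 1986; Verma and Pearl, 1990). Nabi et al. (2026) write them as weighted moment restrictions in order to study asymptotic efficiency. Our identity (2) is such a restriction, with weights that can be computed from the side arms alone. Borrowing invariant factors from other environments is the idea behind transportability (Bareinboim and Pearl, 2013) and graph surgery (Subbaswamy et al., 2019). We use it for finite-sample domination, where $\theta$ itself is usually not identified by the side arms.

The closest graphical result is due to Evans (2021). He shows that two variables can be made equal, and independent of all others, exactly when they are *densely connected*. Otherwise there is a conditional independence or a Verma constraint between them. For a single context variable, dense connection to $Y$ means, in our terms, a barrier with one district. We extend his parity construction, a device also used by Shpitser and Pearl (2006), to several districts. Section 5 shows that the two criteria differ.

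We also use block simulation of rational probabilities (Mossel and Peres, 2005) and the classical stepwise Bayes argument for admissibility (see Brown, 1981).

## 3 Barriers decide when information can be shared

### 3.1 The criterion

Call a set $D\subseteq V$ *shared* if $D\cap\Gamma_\xi=\emptyset$ for some side arm $\xi$.

**Definition.** A *barrier* is a set $W\subseteq V$ containing $Y$ such that $\mathrm{an}_W(Y)=W$ and no district of $W$ is shared.

**Theorem 3.1.** *The following are equivalent.*

1. *There is no barrier.*
2. *There is an $L_0$ such that, for all $n\ge1$ and all $n_\xi\ge L_0$, some unbiased estimator has variance at most $\theta(1-\theta)/n$ in every model, and strictly less in every positive model.*
3. *For $n=1$ and some side sample sizes, $\bar Y$ is dominated.*

*Proof.* Theorem 3.3 below gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate. Since $m\ge2$, Theorem 3.4(a) gives $3\Rightarrow1$. ∎

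The following *pruning* procedure checks the criterion in polynomial time. Start from $W_0=\mathrm{an}_V(Y)$. At step $t$:

- If the district of $Y$ in $W_t$ is shared, call it $D_t$, set $r=t$ and report success.
- Otherwise, if $W_t$ has a shared district $D_t$, continue with $W_{t+1}=\mathrm{an}_{W_t\setminus D_t}(Y)$.
- Otherwise, report failure.

On failure, $W_t$ is a barrier. Conversely, let $W$ be a barrier, so that $W\subseteq W_0$. If $W\subseteq W_t$, then any district of $W_t$ that meets $W$ contains a district of $W$ and is therefore not shared. Hence step $t$ does not report success, and $W\subseteq W_{t+1}$ if the procedure continues. So pruning succeeds exactly when there is no barrier.

### 3.2 The reweighted information sharing estimator

Suppose pruning succeeds. Put $S=(W_r\setminus\{Y\})\cup D_0\cup\dots\cup D_{r-1}$. This set contains the parents of $W_r$ in $V$. In a positive model, define

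$$f(x)=\prod_{t<r}\frac1{Q_\zeta[D_t](x)},\qquad \tau(y\mid s)=\frac{Q_\zeta[D_r](s,y)}{Q_\zeta[D_r](s,0)+Q_\zeta[D_r](s,1)}.$$

**Lemma 3.2.** *In every positive model and for every value $s$,*

$$\sum_{x:\,x_S=s}f(x)\big[P_\zeta(x,0)\,\tau(1\mid s)-P_\zeta(x,1)\,\tau(0\mid s)\big]=0. \tag{2}$$

*Moreover, there are an integer $L$ and a randomized rule, neither depending on the model, with the following property. The rule maps a block of $L$ samples from each side arm to a label $J$, which is either blank or a value $(x,y)$, and*

$$\Pr(J=(x,y))=\gamma(x_S)\,f(x)\,\tau(y\mid x_S) \tag{3}$$

*for some model-dependent $\gamma>0$.*

*Proof.* See Appendix A.1.

If the laws of the side arms were known, we could replace each reward by

$$\rho(x,y)=(1-w(x))\,y+w(x)\,\tau(1\mid x_S),\qquad w(x)=\frac{f(x)}{\max_{x':\,x'_S=x_S}f(x')}. \tag{4}$$

This lies in $(0,1)$, and by (2) it has mean $\theta$. When $r=0$ it equals $\mathbb E[Y\mid S]$, which is what the information sharing estimator uses in the limit of infinite side data.

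Substituting empirical laws into (4) need not preserve unbiasedness. Instead we take $k$ disjoint blocks, let $\nu(x,y)$ count the labels equal to $(x,y)$, and put $\nu(x)=\nu(x,0)+\nu(x,1)$. For a target sample $(X,Y)$, define

$$\tilde Y=Y+\frac{\nu(X,1)-Y\nu(X)}{H(X)},\qquad H(x)=\max\Big\{\nu(x),\ 1+\max_{x'\ne x,\ x'_S=x_S}\nu(x')\Big\}. \tag{5}$$

An empty maximum is $0$. The asymmetric position of the $1$ in $H$ makes the bias vanish exactly.

**Theorem 3.3.** *Suppose there is no barrier. In every model, $\tilde Y\in[0,1]$, $\mathbb E\tilde Y=\theta$ and $\mathbb V\tilde Y\le\theta(1-\theta)$. In every positive model, the inequality is strict for $k\ge2$, and $\mathbb V\tilde Y\to\mathbb V\rho(X,Y)$ as $k\to\infty$.*

*Proof.* See Appendix A.2.

We estimate $\theta$ by replacing rewards in $\bar Y$ with their versions (5), using separate blocks for each. The summands remain independent. Replacing just one reward proves statement 2 of Theorem 3.1, with $L_0=2L$. As the side data grow, replacing all of them gives variance tending to $\mathbb V\rho(X,Y)/n$.

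### 3.3 When the sample mean cannot be improved

**Theorem 3.4.** *The sample mean is admissible among all estimators in each of the following cases.*

- *(a) There is a barrier and $n<m$. The side sample sizes are arbitrary.*
- *(b) There is a barrier with at most two districts. All sample sizes are arbitrary.*
- *(c) No side arm has a separating set and $N<m$.*

*Proof.* See Appendix A.3.

Every district of a barrier meets every $\Gamma_\xi$. So if some side arm differs from the target in at most two mechanisms, any barrier rules out improvement at all sample sizes. This covers bandits in which each arm is a soft intervention on a single variable.

Part (c) is a converse to the theorem of de Kroon et al.: for $N<m$, the sample mean is dominated if and only if some side arm has a separating set.

## 4 A Causal Bandit algorithm without separating sets

Consider a single context variable with $K\ge2$ values, and suppose there is no barrier. All pairs of arms have the same set $\Gamma$, so one run of pruning serves every target. By (1), the function $\rho$ is common to all arms. The proof of Lemma 3.2 gives a continuous formula for it in terms of any one arm's positive law.

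The algorithm follows the likelihood-based index policies of Burnetas and Katehakis (1996). It first pulls each arm once. In a later round $t$, let $\hat P_\xi$ be the empirical law of the $N_\xi$ earlier pulls of arm $\xi$, and let $\ell_t=\log t+\sqrt{\log t}$.

1. Compute $\hat\rho_t$ by applying the formula for $\rho$ to the empirical law of the most pulled arm. If that law has an empty cell, use $\hat\rho_t(x,y)=y$.
2. Pull an arm that maximizes the index $\max\{\mathbb E_{P'}\hat\rho_t:\ N_\xi\,\mathrm{KL}(\hat P_\xi,P')\le\ell_t\}$, where $P'$ ranges over all laws of $V$.

Write $\theta_\xi$ for the mean of arm $\xi$, $\theta^*$ for the largest mean, and $\mathrm{kl}$ for the Bernoulli relative entropy.

**Theorem 4.1.** *In every positive model, the expected regret $R_T$ after $T$ rounds satisfies*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{\xi:\,\theta_\xi<\theta^*}\frac{\theta^*-\theta_\xi}{\kappa_\xi},\qquad \kappa_\xi=\min\{\mathrm{KL}(P_\xi,P'):\ \mathbb E_{P'}\rho\ge\theta^*\}.$$

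*Moreover, $\kappa_\xi>\mathrm{kl}(\theta_\xi,\theta^*)$ for every suboptimal arm.*

*Proof.* See Appendix A.4.

The same sum with $\mathrm{kl}(\theta_\xi,\theta^*)$ in place of $\kappa_\xi$ is the lower bound of Lai and Robbins (1985). It applies to every algorithm that sees only rewards and has subpolynomial regret on all Bernoulli bandits. We do not claim that our constant is the best possible given the graph.

## 5 Examples

The first three examples use the graph $A\to B\to Y$ with $A\leftrightarrow Y$.

### 5.1 Sharing without a separating set

Take one side arm with $\Gamma_\xi=\{A\}$. There is no separating set: the empty set leaves the directed path open, and any other set opens the collider at $A$. Pruning removes $\{B\}$ and succeeds at $W_1=\{Y\}$. With $q(b\mid a)=P_\xi(b\mid a)$, we get

$$w(a,b)=\frac{\min_{a'}q(b\mid a')}{q(b\mid a)},\qquad \tau(y\mid b)=\sum_a\frac{P_\xi(a,b,y)}{q(b\mid a)}.$$

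The gain can be arbitrarily large. Let $B$ be binary, and let all values of $q$ and $\tau$ lie within $\varepsilon$ of $1/2$. Then $w\ge1-4\varepsilon$ and $|\rho-1/2|\le3\varepsilon$. The limiting variance per sample falls from about $1/4$ to at most $9\varepsilon^2$.

In the setting of Section 4, an arm with gap $\Delta$ then has $\kappa_\xi\ge\Delta^2/(18\varepsilon^2)$ by Pinsker's inequality, whereas $\mathrm{kl}(\theta_\xi,\theta^*)=O(\Delta^2)$. The regret constant is thus $O(\varepsilon^2)$ times the classical one.

Now let $A$ and $B$ have $m$ values each, and put $\phi(a,b)=P_\xi(a)\prod_{a'\ne a}P_\xi(a',b)$. The polynomial

$$\phi(a,b)\sum_{a'}\phi(a',b)\,P_\xi(a',b,y)$$

has the form (3) and degree $2m+1$. The construction in Appendix A.1 therefore works with $L=2m+1$. For $n=k=1$, the estimator $(Y+\tilde Y)/2$ is unbiased, lies in $[0,1]$ and sometimes equals $1/2$, so it dominates $Y$. Together with Theorem 3.4(c), this shows that the least $N$ permitting domination lies between $m$ and $2m+2$.

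### 5.2 A Verma constraint is not enough

Take one side arm with $\Gamma_\xi=\{A,B\}$. The law of $Y$ under $\mathrm{do}(B=b)$ is still identified from each arm, and is still the same in both. However, $\{A,B,Y\}$ is now a barrier with two districts. The sample mean is therefore admissible at all sample sizes.

### 5.3 Two arms that help only together

Take two side arms, with $\Gamma_1=\{Y\}$ and $\Gamma_2=\{A,B\}$. With either one alone, the sample mean is admissible at all sample sizes by Theorem 3.4(b). With both, pruning borrows $Q[\{B\}]$ from the first and $Q[\{Y\}]$ from the second, and succeeds.

### 5.4 The restrictions in Theorem 3.4 are needed

**Proposition 5.1.** *Consider binary variables with $A\to B\to C\to Y$ and $A\leftrightarrow Y$, and one side arm with $\Gamma_\xi=\{A,B,C\}$. Then $V$ is a barrier with three districts. Nevertheless, an unbiased estimator dominates $\bar Y$ once $n$ and $n_\xi$ are large enough.*

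*Proof.* See Appendix A.5.

So the restriction on $n$ in Theorem 3.4(a) cannot be dropped, and "two" in part (b) cannot be replaced by "three".

## 6 Conclusion

Separating sets characterize cost-free information sharing when the whole dataset is smaller than the domains. With enough side data, sharing from the first pull onwards is characterized by the absence of a barrier.

We have not classified the graphs in which every barrier has at least three districts and improvement begins only after many pulls of the target arm. We have also not optimized the block length $L$, which can be very large in general graphs.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

**The identity.** Let $M_t=W_t\setminus(D_t\cup W_{t+1})$ for $t<r$. The variables outside $S\cup\{Y\}$ are those in $V\setminus W_0,M_0,\dots,M_{r-1}$. We sum them out of $fP_\zeta$ in this order.

The set $W_0$ has no parent in $V\setminus W_0$. By (Q1), the first summation gives $Q_\zeta[W_0]/\prod_{t<r}Q_\zeta[D_t]$.

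At stage $t$, (Q2) gives $Q_\zeta[W_t]/Q_\zeta[D_t]=Q_\zeta[W_t\setminus D_t]$. The set $W_{t+1}$ has no parent in $M_t$. Hence the remaining denominators do not depend on $M_t$, and summing over $M_t$ turns the numerator into $Q_\zeta[W_{t+1}]$. In the end,

$$\sum_{x:\,x_S=s}f(x)P_\zeta(x,y)=Q_\zeta[W_r](s,y).$$

By acyclicity, $Y$ has no child in $W_0$. So $Q_\zeta[D_r]$ is the only district factor of the right side that depends on $y$. As a function of $y$, the right side is therefore proportional to $\tau(y\mid s)$. This proves (2).

**The labels.** For any arm $\xi$, (Q1) and (Q2) compute $Q_\xi[W_0],Q_\xi[D_0],Q_\xi[W_1],\dots$ successively from $P_\xi$, using only addition, multiplication and division. Each $D_t$ is shared, so (1) lets us compute $Q_\zeta[D_t]$ in this way from a side arm.

Taking a common denominator gives $f(x)\tau(y\mid x_S)=F_{x,y}/F$. Here $F_{x,y}$ and $F$ are nonzero polynomials with nonnegative coefficients in the cell probabilities of the side arms.

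Multiply monomials by powers of $\sum_vP_\xi(v)=1$ until every $F_{x,y}$ is homogeneous of one degree $L$ in each side arm. Rescale all the polynomials by a common constant so that the coefficients of all the $F_{x,y}$ together sum to at most $1$.

After we fix an order of its factors, each monomial is the probability of one particular outcome of a block. On that outcome, output $(x,y)$ with probability equal to the coefficient of the monomial in $F_{x,y}$. In all remaining cases output a blank. Then $\Pr(J=(x,y))=F_{x,y}$, which is (3) with $\gamma=F$. ∎

### A.2 Proof of Theorem 3.3

If $Y=0$ then $\tilde Y=\nu(X,1)/H(X)$. If $Y=1$ then $\tilde Y=1-\nu(X,0)/H(X)$. Since $H\ge\nu$, we have $\tilde Y\in[0,1]$.

Take a positive model. Let $\nu^-$ count the labels $J_2,\dots,J_k$, and set

$$\lambda(s)=\mathbb E\bigg[\frac1{1+\max_{x':\,x'_S=s}\nu^-(x')}\bigg].$$

On the event $J_1=(x,y)$ we have $\nu(x)=1+\nu^-(x)$, and $\nu(x')=\nu^-(x')$ for $x'\ne x$. On this event, therefore, $H(x)=1+\max_{x':\,x'_S=x_S}\nu^-(x')$. The labels are independent and identically distributed, so

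$$\mathbb E\frac{\nu(x,y)}{H(x)}=k\,\lambda(x_S)\,\gamma(x_S)\,f(x)\,\tau(y\mid x_S).$$

The target sample is independent of the labels. Hence $\mathbb E[\tilde Y-Y]$ is the sum over $s$ of $k\lambda(s)\gamma(s)$ times the left side of (2), which is zero. The bias is a polynomial in the cell probabilities, so by continuity it vanishes in every model.

It follows that $\mathbb V\tilde Y=\theta(1-\theta)-\mathbb E[\tilde Y(1-\tilde Y)]\le\theta(1-\theta)$. In a positive model with $k\ge2$, there is positive probability that both $\nu(X,0)$ and $\nu(X,1)$ are nonzero. Then $0<\tilde Y<1$, so the inequality is strict.

Finally, the law of large numbers and (3) give $\tilde Y\to\rho(X,Y)$ almost surely. The variances converge by boundedness. ∎

### A.3 Proof of Theorem 3.4

Let $\hat\theta$ have mean squared error at most that of $\bar Y$ in every model. Put $\delta=\hat\theta-\bar Y$, and let $j(d)$ be the number of target rewards equal to $1$ in a dataset $d$. In every model,

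$$\sum_d\Pr(d)\big[\delta(d)^2+2\delta(d)(j(d)/n-\theta)\big]\le0. \tag{6}$$

We show that $\delta\equiv0$.

**Lemma A.1.** *Let $\mathcal E$ be a set of datasets with weights $c(d)>0$. Suppose that for all $p\in(0,1)$,*

$$\sum_{d\in\mathcal E}c(d)\,p^{j(d)}(1-p)^{n-j(d)}\big[\delta(d)^2+2\delta(d)(j(d)/n-p)\big]\le0.$$

*Then $\delta=0$ on $\mathcal E$.*

*Proof.* Letting $p\to0$ and $p\to1$ shows that $\delta(d)=0$ when $j(d)\in\{0,n\}$. Divide the remaining terms by $p(1-p)$ and integrate over $p$. The terms linear in $\delta$ vanish, because the $\mathrm{Beta}(j,n-j)$ law has mean $j/n$. What remains is a sum of the $\delta(d)^2$ with positive weights. ∎

**A parity model.** Let $W=\mathrm{an}_W(Y)$, and let $D_Y$ be the district of $Y$ in $W$. We make the following choices.

- For each $u\in W\setminus\{Y\}$, choose a child $\sigma(u)\in W$ and a map $\beta_u$ from the domain of $u$ onto $\{0,1\}$. Let $\beta_Y$ be the identity.
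- In each district, choose a bidirected spanning tree, and put an independent fair hidden bit $U_e$ on each of its edges.
- Give each $u\in W$ a private bit $Z_u$. If some context parent of $u$ differs from its value in $\zeta$, then $Z_u$ is fair. Otherwise $Z_u=0$, except at one chosen vertex $u^*$, where it has law $b_p$ with $b_p(1)=p$ and $b_p(0)=1-p$.

Write $\eta_u(v)=\beta_u(v_u)\oplus\bigoplus_{u':\,\sigma(u')=u}\beta_{u'}(v_{u'})$. The mechanism of $u\in W$ draws $v_u$ uniformly among the values satisfying

$$\eta_u(v)=Z_u\oplus\bigoplus_{e\ni u}U_e.$$

Variables outside $W$ are independent and uniform. This defines a model compatible with the graph.

Put $z_D(v)=\bigoplus_{u\in D}\eta_u(v)$ and $Z_D=\bigoplus_{u\in D}Z_u$. The map from the bits $\beta_u(v_u)$ to the bits $\eta_u$ is triangular, hence bijective. On a tree spanning $D$, the vector $(\bigoplus_{e\ni u}U_e)_{u\in D}$ is uniform among vectors of even parity. Therefore, for every arm $\xi$, including $\zeta$,

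$$P_\xi(x,y)=h(x)\prod_D\Pr\nolimits_\xi\big(Z_D=z_D(x,y)\big), \tag{7}$$

where $h>0$ depends on neither $\xi$ nor $p$.

For $D\ne D_Y$, the parity $z_D$ does not involve $y$. Also $\bigoplus_Dz_D(x,y)=y$, since every other bit occurs twice.

If we choose $u^*=Y$, these facts give

$$P_\zeta(x,y)=h(x)\,\mathbf 1\{z_D(x)=0\text{ for all }D\ne D_Y\}\,b_p(y), \tag{8}$$

and so $\theta=p$. If in addition $D_Y$ is not shared, then $Z_{D_Y}$ is fair under every side arm, and the side laws do not depend on $p$. Each dataset then has probability $c(d)p^{j(d)}(1-p)^{n-j(d)}$ with $c(d)\ge0$. By (6) and Lemma A.1, **$\delta$ vanishes on every dataset that has positive probability in this model.**

**Case (a).** Fix a dataset $d$, let $W$ be a barrier and let $u^*=Y$. Since $n<m$, we can choose each $\beta_u$, $u\ne Y$, to vanish on all values of $u$ in the target samples of $d$. By (8), those samples have positive probability. Under a side arm every $Z_D$ is fair, so by (7) every sample has positive probability. Thus $\delta(d)=0$.

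**Case (c).** Let $W=\mathrm{an}_V(Y)$ and $u^*=Y$. We first check that $D_Y$ is not shared.

For each side arm $\xi$, the set $W\setminus\{Y\}$ is not separating. Take a shortest open path from a differing context variable to $Y$. It has no context variable in its interior. Its colliders lie in $W$, and every other interior vertex is an ancestor of a collider or of $Y$. So all its interior vertices are conditioned on, and must be colliders. Since $Y$ has no child in $W$, the path enters a vertex of $\Gamma_\xi$ and continues to $Y$ along bidirected edges only. Hence $D_Y$ meets $\Gamma_\xi$.

Now fix $d$. Since $N<m$, we can choose each $\beta_u$, $u\neq Y$, to vanish on all values of $u$ in $d$. Every sample in $d$ then has $z_D=0$ for all $D\ne D_Y$. Under any arm, each such $Z_D$ is zero or fair. So $d$ has positive probability, and $\delta(d)=0$.

**Case (b).** Let $W$ be the barrier, and choose the $\beta_u$ arbitrarily. If $W$ has one district, take $u^*=Y$. All datasets then have positive probability, and we are done.

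Otherwise let the districts be $D_Y$ and $D'$, and choose $u^*\in D'$. Then (7) gives

$$P_\zeta(x,y)=h(x)\,\mathbf 1\{z_{D_Y}(x,y)=0\}\,b_p(y),\qquad P_\xi(x,y)=h(x)/4$$

for every side arm $\xi$.

Modify the mechanism of $Y$ in all arms as follows. After computing its value $y^\circ$, it flips this value with probability $\varepsilon\,b_p(1-y^\circ)/b_p(y^\circ)$. For fixed $p$, this is a valid probability when $\varepsilon$ is small. No mechanism uses $Y$, and a flip changes $z_{D_Y}$. Therefore

$$P_\zeta(x,y)=\varepsilon^{z_{D_Y}(x,y)}\,h(x)\,b_p(y)\,(1+O(\varepsilon)).$$

Also $P_\xi(x,y)=\frac14h(x)(1+O(\varepsilon))$ and $\theta=p+O(\varepsilon)$.

Let $e(d)$ count the target samples in $d$ with $z_{D_Y}=1$. Then

$$\Pr(d)=\varepsilon^{e(d)}\,c(d)\,p^{j(d)}(1-p)^{n-j(d)}\,(1+O(\varepsilon)),$$

where $c(d)>0$ depends on neither $p$ nor $\varepsilon$.

Suppose $\delta\not\equiv0$, and let $e_0$ be the least value of $e(d)$ among datasets with $\delta(d)\ne0$. For each $p$, divide (6) by $\varepsilon^{e_0}$ and let $\varepsilon\to0$. This gives the hypothesis of Lemma A.1 for $\mathcal E=\{d:e(d)=e_0\}$. So $\delta=0$ on $\mathcal E$, a contradiction. ∎

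### A.4 Proof of Theorem 4.1

Fix $\varepsilon>0$. Let $M$ be the number of joint values of $V$, and let $\hat P_{\xi,j}$ be the empirical law of the first $j$ pulls of $\xi$. Fix an optimal arm $*$. Call round $t$ *good* if both of the following hold:

- $\|\hat\rho_t-\rho\|_\infty\le\varepsilon$;
- some $P'$ that is feasible in the index of arm $*$ has $\mathbb E_{P'}\rho\ge\theta^*-\varepsilon$.

The most pulled arm has at least $(t-1)/K$ pulls. By continuity of the formula for $\rho$, Hoeffding's inequality and a union bound over arms and pull counts, the first condition fails with probability exponentially small in $t$.

If the second condition fails, then for some $j$ both $\mathbb E_{\hat P_{*,j}}\rho<\theta^*-\varepsilon$ and $j\,\mathrm{KL}(\hat P_{*,j},P_*)>\ell_t$. The first event has probability at most $e^{-2j\varepsilon^2}$. The second has probability at most $(j+1)^Me^{-\ell_t}$, by the method of types. Use the first bound for $j>\varepsilon^{-2}\log t$ and the second for smaller $j$. The total is

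$$O\big(t^{-2}+t^{-1}(\log t)^{M+1}e^{-\sqrt{\log t}}\big),$$

which is summable in $t$. So the expected number of rounds that are not good is finite.

In a good round, the pulled arm $\xi$ has index at least $\theta^*-2\varepsilon$. Some $P'$ that is feasible for it therefore has $\mathbb E_{P'}\rho\ge\theta^*-3\varepsilon$. Define

$$\kappa_\xi(\varepsilon)=\inf\{\mathrm{KL}(P,P'):\ \|P-P_\xi\|_\infty\le\varepsilon,\ \mathbb E_{P'}\rho\ge\theta^*-3\varepsilon\}.$$

If $\xi$ has $j$ earlier pulls and $t\le T$, then either $j\kappa_\xi(\varepsilon)\le\ell_T$ or $\|\hat P_{\xi,j}-P_\xi\|_\infty>\varepsilon$. The expected number of $j$ of the second kind is finite. Thus a suboptimal arm $\xi$ is pulled at most $\ell_T/\kappa_\xi(\varepsilon)+O(1)$ times in expectation. Compactness and lower semicontinuity give $\kappa_\xi(\varepsilon)\to\kappa_\xi$ as $\varepsilon\to0$, which proves the regret bound.

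For strictness, let $P'$ attain $\kappa_\xi$. Then $P'$ is positive and $P'\ne P_\xi$. Apply the log-sum inequality to the pair $(\rho P_\xi,\rho P')$ and to the pair $((1-\rho)P_\xi,(1-\rho)P')$. Both inequalities are strict, because $0<\rho<1$ and $P_\xi/P'$ is not constant. Adding them gives

$$\kappa_\xi>\mathrm{kl}(\theta_\xi,\mathbb E_{P'}\rho)\ge\mathrm{kl}(\theta_\xi,\theta^*).\qquad∎$$

### A.5 Proof of Proposition 5.1

By continuity it suffices to treat positive models. By (Q1) and (Q2), the law of either arm factors as

$$P(a,b,c,y)=g(a,y\mid c)\,q(b\mid a)\,q'(c\mid b).$$

Here $\sum_yg(a,y\mid c)=P(a)$, and $\tau(y\mid c)=\sum_ag(a,y\mid c)$ is the same for both arms.

**An invariant.** For each pair of values $a_0,c$, define

$$\Phi_{a_0,c}(y)=\sum_{a,b}P(a,b,c,y)\,\frac{P(a_0,b)}{P(a_0,b,c,0)}.$$

Substituting the factorization gives $\Phi_{a_0,c}(y)=\tau(y\mid c)\,P(a_0)/g(a_0,0\mid c)$. Hence

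$$\Psi(P)=\prod_{a_0,c}\frac{\Phi_{a_0,c}(1)}{\Phi_{a_0,c}(0)}$$

takes the same value in both arms.

**Its derivative.** Regard $\Psi$ as a rational function of the cell probabilities, and let $\partial=\sum_xP(x,1)\,\partial/\partial P(x,1)$. Applying $\partial\log$ to the $(a,b)$ term of $\Phi_{a_0,c}(y)$ gives $y+P(Y=1\mid a_0,b)$.

For fixed $a_0$, put

$$\mu(c)=\frac{g(a_0,1\mid c)}{P(a_0)},\qquad \psi(a)=\sum_{b,c'}q(b\mid a)\,q'(c'\mid b)\,\mu(c')\in[0,1].$$

Averaging over the terms gives

$$\Lambda_{a_0,c}:=\partial\log\frac{\Phi_{a_0,c}(1)}{\Phi_{a_0,c}(0)}=\sum_a\frac{g(a,1\mid c)}{\tau(1\mid c)}\,\psi(a)+\sum_a\frac{g(a,0\mid c)}{\tau(0\mid c)}\,(1-\psi(a))\ge0. \tag{9}$$

Choose $a_0$ with $P(a_0)\ge1/2$, and let $\Lambda=\max_c\Lambda_{a_0,c}$. Keeping only the terms $a=a_0$ in (9), we get for every $c$

$$2\Lambda\ge\mu(c)\psi(a_0)+(1-\mu(c))(1-\psi(a_0))\ge|\mu(c)+\psi(a_0)-1|.$$

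So the values $\mu(c)$ lie in an interval of length $4\Lambda$, and so do their averages $\psi(a)$. Then (9) gives $\Lambda\ge1-4\Lambda$. We conclude that $\partial\log\Psi\ge1/5$ in every positive model.

**The estimator.** Write $\Psi=F_1/F_0$, where $F_0$ and $F_1$ are homogeneous polynomials of a common degree $L$ with nonnegative coefficients. Scale both by one constant so that the coefficients of each sum to at most $1$. By invariance,

$$\omega:=F_1(P_\zeta)F_0(P_\xi)=F_0(P_\zeta)F_1(P_\xi)>0.$$

In each of these two products, replace every monomial by the indicator of a corresponding outcome of the first $L$ samples of both arms. This gives statistics $U,U'\in[0,1]$ with mean $\omega$. In particular, $\mathbb V(U-U')\le2\omega$.

The operator $\partial$ multiplies a monomial by its number of factors with $y=1$. Therefore, for $n,n_\xi\ge L$,

$$\mathrm{Cov}(\bar Y,U-U')=\frac\omega n\,\partial\log\Psi(P_\zeta)\ge\frac{\omega}{5n}.$$

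The estimator $\bar Y-(U-U')/(10n)$ is unbiased, and its variance is at most

$$\mathbb V\bar Y-\frac{\omega}{25n^2}+\frac{\omega}{50n^2}<\mathbb V\bar Y.\qquad∎$$
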